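# A SHORT PROOF OF THE ENTROPIC THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entropic theorem of Hagerty and Draper turns the mean of a statistic into a sharp entropy bound. It assumes a one-parameter family of distributions that maximizes the mean at each entropy, attains every mean and every entropy, and has both strictly decreasing in the parameter. We prove the theorem with a single inequality, which gives the bound explicitly and requires no differentiability. One lemma then verifies the hypotheses, for both the lower and the upper bound on min-entropy, for every continuous, strictly Schur-concave function. For *iid* sources on finitely many states, this recovers their bounds from the collision statistic, the compression statistic, the partial collection statistic (with blocks of length at least two), and Rényi entropy. All proofs are self-contained.

## 1. Weighted Dice and Entropy Bounds

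Suppose all we know about a four-sided die is that two independent rolls agree with probability $\frac13$. Its weights might be $(\frac12,\frac16,\frac16,\frac16)$, or they might be $(\frac13,\frac13,\frac13,0)$. These turn out to be the extreme cases: the likeliest face of any such die has probability between $\frac13$ and $\frac12$. The example raises two questions.

**Question 1.1.** *When does one family of dice supply the worst case for every value of a measurement?*

**Question 1.2.** *Why do the same two shapes of die supply the extreme cases for many different measurements?*

In [1], Hagerty and Draper answer Question 1.1 with their main result, the entropic theorem [1, Theorem 3.1]. They then treat four measurements by separate calculations. In section 3, we prove their theorem in a few lines. In section 4, we answer Question 1.2 and obtain all four examples from one lemma. Section 5 compares the proofs. The results of [1] are cited only for attribution; none is assumed.

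## 2. Measures of Entropy

Fix $n\ge2$, and let $\Delta$ be the set of probability distributions $\mathbf p=(p_1,\dots,p_n)$. The entropies of Rényi [2] are

$$H_\alpha(\mathbf p)=\frac1{1-\alpha}\log_2\sum_i p_i^\alpha,\qquad \alpha\in(0,1)\cup(1,\infty),$$

together with the limiting cases of Shannon entropy and min-entropy,

$$H_1(\mathbf p)=-\sum_i p_i\log_2p_i,\qquad H_\infty(\mathbf p)=-\log_2\max_i p_i .$$

A source emits *iid* outputs $X_1,X_2,\dots$ with distribution $\mathbf p$. A statistic $S$ enters the theory only through its mean $F(\mathbf p)=\mathbb E_{\mathbf p}[S]$, so we work with arbitrary functions $F,H:\Delta\to\mathbb R$.

## 3. The Entropic Theorem

The problem and the terminology below come from [1].

**Problem 3.1.** *For each value $m$ of $F$, find*

$$H_{\min}(m)=\min\{H(\mathbf p):F(\mathbf p)=m\}.\tag{3.1}$$

**Definition 3.2.** The function $F$ is **entropic** with respect to $H$ if these minima exist and increase strictly with $m$.

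Plot each distribution at the point $(F(\mathbf p),H(\mathbf p))$. The hypotheses of the next theorem say that a certain family traces a rising curve and that every point lies on or to the left of it. Every point therefore lies on or above it, and the curve is the graph of $H_{\min}$.

**Theorem 3.3 (Entropic).** *Let $\mathbf p_\theta\in\Delta$ for $\theta\in[\theta_{\min},\theta_{\max}]$, and write $f(\theta)=F(\mathbf p_\theta)$ and $h(\theta)=H(\mathbf p_\theta)$. Assume the following.*

1. **Monotonicity.** *Both $f$ and $h$ are strictly decreasing.*
2. **Convexity.** *If $H(\mathbf p)=h(\theta)$, then $F(\mathbf p)\le f(\theta)$.*
3. **Surjectivity.** *Every value of $F$ is a value of $f$, and every value of $H$ is a value of $h$.*

*Then $H_{\min}=h\circ f^{-1}$, and $F$ is entropic with respect to $H$. For each value $m$ of $F$, exactly one member of the family solves Problem 3.1, namely $\mathbf p_{f^{-1}(m)}$.*

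*Proof.* The function $g=h\circ f^{-1}$ is strictly increasing by (1), and it is defined at every value of $F$ by (3). Given $\mathbf p$, use (3) to write $H(\mathbf p)=h(\theta)$. By (2),

$$g(F(\mathbf p))\le g(f(\theta))=H(\mathbf p).\tag{3.2}$$

So $H\ge g(m)$ wherever $F=m$. Equality holds at $\mathbf p_{f^{-1}(m)}$, the only member of the family with $F=m$. Hence $H_{\min}=g$. □

With $F(\mathbf p)=\mathbb E_{\mathbf p}[S]$, this is [1, Theorem 3.1] without its differentiability assumption. Upper bounds on $H$ come from applying the theorem to $-F$ and $-H$.

**Definition 3.4.** The function $F$ **entropically bounds** $H$ if $F$ is entropic with respect to $H$ and $-F$ is entropic with respect to $-H$.

## 4. Entropic Examples

We now take $H=H_\infty$ and generalize the two dice of section 1.

**Definition 4.1.** For $\theta\in[\frac1n,1]$, the **near-uniform** distribution is

$$\mathbf u_\theta=\Big(\theta,\frac{1-\theta}{n-1},\dots,\frac{1-\theta}{n-1}\Big).$$

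The **inverted near-uniform** distribution $\mathbf v_\theta$ has $i$th coordinate $\min(i\theta,1)-\min((i-1)\theta,1)$. That is, it gives mass $\theta$ to as many states as possible and any remainder to the next state.

Both distributions have largest probability $\theta$. Both families are continuous paths from the uniform distribution to a point mass. Their extremal role is classical for Shannon entropy (see Feder and Merhav [3]) and is also known for Rényi entropy (see Sakai and Iwata [4]).

**Definition 4.2.** A symmetric function $F$ on $\Delta$ is **strictly Schur-concave** if, whenever all coordinates except $p_i$ and $p_j$ are held fixed, $F$ is a strictly decreasing function of $|p_i-p_j|$.

This is the two-coordinate form of a standard notion [5]. We use nothing about it beyond the definition.

**Theorem 4.3.** *Let $F$ be continuous and strictly Schur-concave. Then $F$ entropically bounds $H_\infty$. For each $\mathbf p\in\Delta$ there are unique $\theta,\psi\in[\frac1n,1]$ with $F(\mathbf u_\theta)=F(\mathbf p)=F(\mathbf v_\psi)$, and*

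$$H_\infty(\mathbf u_\theta)\le H_\infty(\mathbf p)\le H_\infty(\mathbf v_\psi).\tag{4.1}$$

The proof rests on a lemma about moving mass between two states. Such moves are the basic device of majorization theory [5], and averaging two probabilities already appears in [1, Lemma 4.4]. For bounds of Fano type obtained by majorization, see Sakai [6]. We state the lemma with inequality constraints so that it yields all three hypotheses of Theorem 3.3 at once.

**Lemma 4.4 (Extremes).** *Let $F$ be continuous and strictly Schur-concave, and let $\theta\in[\frac1n,1]$. Up to relabeling the states,*

(a) *$\mathbf u_\theta$ is the only maximizer of $F$ subject to $\max_i p_i\ge\theta$;*

(b) *$\mathbf v_\theta$ is the only minimizer of $F$ subject to $\max_i p_i\le\theta$.*

*Proof.* Both constraint sets are nonempty and compact, so the extrema are attained.

(a) Label a maximizer so that $p_1\ge\theta$. Then $p_2=\dots=p_n$, since averaging two unequal ones would raise $F$. If $p_1>\theta$, then $p_1>\frac1n>p_2$, and moving a little mass from state 1 to state 2 would raise $F$. So $p_1=\theta$.

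(b) If a minimizer had two coordinates in $(0,\theta)$, moving them slightly apart would lower $F$. So every coordinate, with at most one exception, is $0$ or $\theta$. This describes $\mathbf v_\theta$. □

*Proof of Theorem 4.3.* Along either family $H_\infty=-\log_2\theta$, which decreases strictly and takes every value of $H_\infty$. It remains to check the conditions involving $F$.

**Monotonicity.** Let $\theta<\theta'$. Then $\mathbf u_{\theta'}$ satisfies the constraint of (a) at $\theta$, and $\mathbf v_\theta$ satisfies the constraint of (b) at $\theta'$. Neither is a relabeling of the optimizer, so $F(\mathbf u_{\theta'})<F(\mathbf u_\theta)$ and $F(\mathbf v_{\theta'})<F(\mathbf v_\theta)$.

**Convexity.** If $H_\infty(\mathbf p)=-\log_2\theta$, then $\mathbf p$ satisfies both constraints, so $F(\mathbf v_\theta)\le F(\mathbf p)\le F(\mathbf u_\theta)$.

**Surjectivity.** By (a) at $\theta=\frac1n$ and (b) at $\theta=1$, the function $F$ is largest at the uniform distribution and smallest at a point mass. Each family joins these continuously, so $F$ takes all its values on each.

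Now apply Theorem 3.3 to $(F,H_\infty)$ with the family $\mathbf u_\theta$, and to $(-F,-H_\infty)$ with the family $\mathbf v_\psi$ parameterized by $-\psi$. □

Three of the four examples use the following standard observation.

**Lemma 4.5 (Concave sums).** *If $G$ is continuous and strictly concave on $[0,1]$, then $\sum_iG(p_i)$ is continuous and strictly Schur-concave.*

*Proof.* Write two coordinates as $a\pm t$. The function $t\mapsto G(a+t)+G(a-t)$ is even and strictly concave, so it decreases strictly in $|t|$. □

### 4.1. Entropic Example: Collisions

**Statistic 4.6 (Collision).** *Put $T_0=0$, and let $T_i$ be the first time at which an output repeats another output made after time $T_{i-1}$. For fixed $k\ge1$, the statistic is $T_k/k$.*

**Theorem 4.7.** *The mean of the collision statistic satisfies the hypotheses of Theorem 4.3.*

*Proof.* The search starts afresh after each collision, so the mean is $\mathbb E[T_1]$. The event $T_1>j$ says that the first $j$ outputs are distinct. Hence

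$$F(\mathbf p)=\sum_{j=0}^n\mathbb P[T_1>j]=\sum_{j=0}^n j!\,e_j(\mathbf p),$$

where $e_j$ is the $j$th elementary symmetric polynomial. As a polynomial in two coordinates $x,y$, this has the form $A+B(x+y)+Cxy$. All terms contribute nonnegatively to $C$, and the term $j=2$ contributes $2$, so $C>0$. When $x+y$ is fixed, $xy$ decreases strictly in $|x-y|$. □

This is the familiar argument for the birthday problem with unequal probabilities; see Clevenson and Watkins [7] and compare [1, Lemma 4.4].

### 4.2. Entropic Example: Compression

**Statistic 4.8 (Compression).** *Let $A_s$ be the distance from time $s$ back to the previous occurrence of $X_s$, or $s$ if there is none. For a weight function $\zeta$ and integers $r\ge0$, $k\ge1$ with $r+k\ge2$, the statistic is $\frac1k\sum_{s=r+1}^{r+k}\zeta(A_s)$.*

Maurer's statistic [8] is the case $\zeta=\log_2$. We reduce the general case to the expected number of distinct values among $\ell$ outputs,

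$$d_\ell(\mathbf p)=\sum_i\big(1-(1-p_i)^\ell\big).\tag{4.2}$$

By Lemma 4.5, $d_\ell$ is continuous and strictly Schur-concave for $\ell\ge2$. Its Schur-concavity goes back to Wong and Yue [9].

**Theorem 4.9.** *Suppose the increments $\delta_a=\zeta(a+1)-\zeta(a)$ satisfy $\delta_1\ge\delta_2\ge\dots\ge0$ and $\delta_1>0$. Then the mean of the compression statistic satisfies the hypotheses of Theorem 4.3.*

*Proof.* Since $A_1=1$, it suffices to treat $\mathbb E[\zeta(A_s)]$ for $s\ge2$. For $0\le j<s$, the event $A_s>j$ says that $X_s$ differs from the $j$ outputs before it. Thus, for $\ell\le s$,

$$\mathbb E[\min(A_s,\ell)]=\sum_{j=0}^{\ell-1}\sum_ip_i(1-p_i)^j=d_\ell(\mathbf p).\tag{4.3}$$

Put $c_\ell=\delta_{\ell-1}-\delta_\ell$ for $2\le\ell<s$, and $c_s=\delta_{s-1}$. Then $\sum_{\ell>a}c_\ell=\delta_a$ for $1\le a<s$. Comparing increments and the values at $a=1$ gives

$$\zeta(a)=\zeta(1)-\delta_1+\sum_{\ell=2}^sc_\ell\min(a,\ell),\qquad 1\le a\le s.$$

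By (4.3),

$$\mathbb E[\zeta(A_s)]=\zeta(1)-\delta_1+\sum_{\ell=2}^sc_\ell\,d_\ell(\mathbf p).\tag{4.4}$$

The weights $c_\ell$ are nonnegative with sum $\delta_1>0$, so this function is continuous and strictly Schur-concave. □

Identity (4.3) is a form of the relation of Denning and Schwartz [10] between working-set size and interreference intervals. The weights $c_\ell$ are, up to sign, coefficients from [1, (4.42)].

The variants in [1, Corollaries 4.7–4.9] are also covered. Strictly increasing concave weights satisfy Theorem 4.9. A sliding window of length $\tau\ge2$ replaces $\zeta(a)$ by $\zeta(\min(a,\tau))$, which preserves the hypothesis. For arbitrary $\zeta$, (4.4) writes the mean as a constant plus $\sum_iG(p_i)$ for a polynomial $G$. The assumption of [1, Corollary 4.8] is that $G''<0$, and then Lemma 4.5 applies.

### 4.3. Entropic Example: Partial Collections

**Statistic 4.10 (Partial Collection).** *Cut the output into a fixed number of blocks of length $k$. The statistic is the average number of distinct values per block.*

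**Theorem 4.11.** *For $k\ge2$, the mean of the partial collection statistic satisfies the hypotheses of Theorem 4.3.*

*Proof.* The mean is $d_k$. □

The restriction is necessary, because the statistic is constant when $k=1$. The claim about the die in section 1 is the case $n=4$, $d_2=\frac53$.

### 4.4. Entropic Example: Rényi Entropies

**Theorem 4.12.** *For $0<\alpha<\infty$, the function $H_\alpha$ satisfies the hypotheses of Theorem 4.3.*

*Proof.* Take $G(x)=x^\alpha$ for $\alpha<1$, $G(x)=-x\log_2x$ for $\alpha=1$, and $G(x)=-x^\alpha$ for $\alpha>1$. In each case $H_\alpha$ is a continuous, strictly increasing function of $\sum_iG(p_i)$, and Lemma 4.5 applies. □

For $F=H_\infty$, the inequalities (4.1) are trivially equalities. Together, these examples give the two-sided bounds of [1, Theorems 4.7 and 4.9–4.11], with parameters in $[\frac1n,1]$.

## 5. Comparing the Proofs

The only earlier proof of the general theorem that we know is the one in [1]. It has two stages. The first shows that the family contains a minimizer, by attaching one parameter to the mean and another to each competitor and then ordering them. The second takes two means and orders their minimizers. Our proof keeps the idea of comparing $\mathbf p$ with the family member of equal entropy. It replaces both stages by (3.2), because the formula $H_{\min}=h\circ f^{-1}$ already contains the minimizer and the monotonicity. The closest precedent is the work of Kim, Guyot, and Kim [11, Theorems 5 and 11], who invert Fano-type inequalities in this way for Shannon and Rényi entropy.

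The original proof of the abstract theorem was not long, and the larger saving is in its application. In [1], monotonicity, convexity, and surjectivity are addressed anew for each statistic, with monotonicity obtained by differentiating along the near-uniform family. Here Lemma 4.4 supplies all three conditions for both families, and each statistic needs only a check on two coordinates. Neither the Hardy–Littlewood–Pólya theorem nor the Schur–Ostrowski criterion is used.

Finally, dropping differentiability matters for the upper bounds. For $n=3$,

$$d_2(\mathbf v_\psi)=\begin{cases}2-2\psi^2-(1-2\psi)^2,&\frac13\le\psi\le\frac12,\\[2pt] 2-\psi^2-(1-\psi)^2,&\frac12\le\psi\le1,\end{cases}$$

and the one-sided derivatives at $\psi=\frac12$ are $-2$ and $0$. So the inverted family can violate the differentiability hypothesis of [1, Theorem 3.1], while Theorem 3.3 applies to it as stated.

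## References

[1] Patrick Hagerty and Tom Draper. *Entropy Bounds and Statistical Tests.* NIST Random Bit Generation Workshop, 2012.

[2] Alfréd Rényi. *On measures of entropy and information.* Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability, Vol. 1, 1961, pp. 547–561.

[3] Meir Feder and Neri Merhav. *Relations between entropy and error probability.* IEEE Transactions on Information Theory, Vol. 40, 1994, pp. 259–266.

[4] Yuta Sakai and Ken-ichi Iwata. *Sharp Bounds on Arimoto's Conditional Rényi Entropies Between Two Distinct Orders.* arXiv:1702.00014, 2017.

[5] Albert W. Marshall, Ingram Olkin, and Barry C. Arnold. *Inequalities: Theory of Majorization and Its Applications.* Second edition, Springer, 2011.

[6] Yuta Sakai. *Generalizations of Fano's Inequality for Conditional Information Measures via Majorization Theory.* arXiv:1801.02876, 2018.

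[7] M. Lawrence Clevenson and William Watkins. *Majorization and the Birthday Inequality.* Mathematics Magazine, Vol. 64, 1991, pp. 183–188.

[8] Ueli M. Maurer. *A Universal Statistical Test for Random Bit Generators.* Journal of Cryptology, Vol. 5, 1992, pp. 89–105.

[9] C. K. Wong and P. C. Yue. *A majorization theorem for the number of distinct outcomes in N independent trials.* Discrete Mathematics, Vol. 6, 1973, pp. 391–398.

[10] Peter J. Denning and Stuart C. Schwartz. *Properties of the working-set model.* Communications of the ACM, Vol. 15, 1972, pp. 191–198.

[11] Yongjune Kim, Cyril Guyot, and Young-Sik Kim. *On the Efficient Estimation of Min-Entropy.* arXiv:2009.09570, 2020.
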